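\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{A Residual Threshold for Adaptive Learning in Infinite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite, randomly matched population plays a symmetric game with positive payoffs and learns by the relative payoff sum rule of Harley (1981), with memory factor $\mu$ and residual stimuli of size $r$. We study the stochastic rule itself, in the limit $\mu\to0$, $\mu r\to0$. We prove that the population eliminates iteratively dominated actions in every game, in long-run average and from all initial stimuli, if and only if $r\log(1/\mu)\to\infty$. The same condition is necessary and sufficient for learning every global evolutionarily stable strategy in this sense. When $r\log(1/\mu)\to0$, initially inexperienced agents become specialists, and the population follows an explicit pairwise comparison equation instead of the replicator equation. When $r\log(1/\mu)$ is bounded, there are dominance solvable games in which such agents play strictly dominated actions forever, with frequency arbitrarily close to one.
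\end{abstract}

\begin{keyword}
Adaptive learning \sep relative payoff sum \sep evolutionarily stable strategy \sep dominated actions
\end{keyword}

\end{frontmatter}

\section{Introduction}

An evolutionarily stable strategy (ESS), as defined by Maynard Smith \& Price (1973), describes where natural selection may take a population over many generations. Harley (1981) argued that animals can reach the same outcome within a lifetime, by learning; see also Maynard Smith (1982, Ch.~5). The mechanism he proposed is the relative payoff sum (RPS) rule. An agent keeps a stimulus $S_i$ for each action $i$, and in round $t$ chooses an action $I_t$ with probabilities proportional to the stimuli. After receiving the payoff $P_t$, it sets
\begin{equation}\label{rps}
S_i(t+1)=(1-\mu)S_i(t)+\mu r_i+P_t\,\mathbf 1\{I_t=i\}.
\end{equation}
The memory factor $\mu$ makes the agent forget a payoff in about $1/\mu$ rounds. The residuals $r_i>0$ keep all actions in use. Roth \& Erev (1995) used a closely related rule to describe human subjects. Harley supported his proposal by simulations, and Selten \& Hammerstein (1984) pointed out gaps in his theoretical argument.

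The theory of such rules has grown around the replicator equation of Taylor \& Jonker (1978). B\"orgers \& Sarin (1997) obtained that equation as a limit of reinforcement learning with small steps, and Hopkins (1999) studied the aggregate dynamics of randomly matched learners. Reinforcement learning is therefore expected to share the main properties of the replicator equation, above all the extinction of strictly dominated actions. Beggs (2005) proved this extinction for the Erev--Roth rule with perfect memory, and Mertikopoulos \& Sandholm (2016) proved it for a large class of rules in continuous time.

For the RPS rule in a large population, Perepelitsa (2019) derived a transport equation for the distribution of stimuli and analyzed it in $2\times2$ games. In that equation positive residuals bias the outcome away from the dominant action, which suggests that natural selection should make them small. He also cautioned that the long-time behavior of the equation need not be that of the stochastic process.

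We ask how small the residuals can be, if the stochastic process is to learn correctly in games with any number of actions. We take an infinite population, positive payoffs and residuals of size $r$. We let $\mu\to0$ and $\mu r\to0$, so that both a single payoff and the residuals are negligible compared with the total stimulus. The answer is the condition
\begin{equation}\label{cond}
r\log(1/\mu)\to\infty .
\end{equation}
If it holds, iteratively dominated actions disappear and every global ESS is learned, in long-run average. If it fails, both conclusions fail in a suitable game, even for agents who start with no experience and equal residuals. In that game almost the whole population plays strictly dominated actions in every round.

To see where \eqref{cond} comes from, think of the memory of one agent as a population of about $1/\mu$ records. A record reproduces when it causes its action to be repeated, and the residuals act as mutations. Neglected actions are tried about $r$ times per memory span. A successful trial needs about $\log(1/\mu)$ memory spans to take over. Above the threshold many trials compete, and the best action wins. Far below it, trials are settled one at a time, so an action only has to beat the one currently in use. An action can do this even if it is dominated.

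This logarithmic scale is familiar in population genetics. It separates the successive sweeps studied by Champagnat (2006) from the clonal interference of Gerrish \& Lenski (1998); see Hermann et al.\ (2024). Our treatment of a single trial follows the usual division of a sweep into phases. In learning theory, Chasparis (2017) reduced perturbed learning automata to a Markov chain on pure profiles, for a fixed number of players and a fixed step size. Berger \& Hofbauer (2006) and Hofbauer \& Sandholm (2011) showed that dominated strategies can survive under many deterministic dynamics, including the pairwise comparison dynamics of Smith (1984); see also Mertikopoulos \& Viossat (2022). We borrow their idea of combining a cycle with twin actions. The contribution here is to derive dynamics of this kind from the RPS rule, to keep the stochastic process on a cycle for all time, and to prove that correct learning is restored everywhere above the threshold.

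Section \ref{model} states the results. The proofs are in the Appendix.

\section{The Model}\label{model}

By a game we mean a symmetric two-player game with actions $1,\dots,n$, in which the payoff $a_{ij}$ to $i$ against $j$ satisfies $0<\ua\le a_{ij}\le\oa$. Let $X$ be the simplex of mixed strategies, let $\pi_i(x)=\sum_j a_{ij}x_j$, and let $|\cdot|$ be the $\ell^1$ norm. The residuals are $r_i=rw_i$, where $r>0$ and the weights $w_i>0$ are fixed. We take $0<\mu<1/2$.

Every agent plays once per round. The stimuli of a typical agent follow \eqref{rps} with $P_t=a_{I_tJ_t}$, where
\begin{equation}\label{law}
\Prob(I_t=i\mid\F_t)=\frac{S_i(t)}{|S(t)|},\qquad
\Prob(J_t=j)=m_j(t):=\E\,\frac{S_j(t)}{|S(t)|}.
\end{equation}
Here $\F_t$ is the history before round $t$, and the opponent's action $J_t$ is independent of $\F_t$ and $I_t$. The deterministic vector $m(t)\in X$ gives the frequencies of the actions in the population. The initial stimuli $S(0)$ may be any bounded random vector with $S(0)\ge rw$. We call the population \emph{naive} if $S(0)=rw$.

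This process is the limit $N\to\infty$ of $N$ agents with independent initial stimuli who are paired at random in each round. Indeed, up to any fixed round, the encounters that influence a given agent form a tree with probability $1-O(1/N)$. It is a synchronous version of the kinetic model of Perepelitsa (2019), taken before the expansion in small payoffs.

\subsection{The threshold}

A strategy $x^*$ is a \emph{global ESS} if $(x^*-x)\cdot\pi(x)>0$ for all $x\ne x^*$. Every completely mixed ESS is global. An action is \emph{iteratively dominated} if it is removed by iterated elimination of actions strictly dominated by pure or mixed strategies. Long-run averages are denoted by
\[
\av{f}=\limsup_{k\to\infty}\frac1k\sum_{t<k}f(t).
\]
They are always taken with $\mu$ and $r$ fixed.

\begin{theorem}\label{thm:main}
Let $(\mu,r)$ run through a sequence with $\mu\to0$ and $\mu r\to0$. The following statements are equivalent.
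\begin{enumerate}
\item[(a)] $r\log(1/\mu)\to\infty$.
\item[(b)] For every game, all weights and all initial stimuli, $\av{m_j}\to0$ for each iteratively dominated action $j$.
\item[(c)] For every game with a global ESS $x^*$, all weights and all initial stimuli, $\av{|m-x^*|}\to0$.
\end{enumerate}
The initial stimuli may vary along the sequence. The equivalence remains true if (b) and (c) are restricted to naive populations with equal weights.
\end{theorem}

Thus the residuals may even be small compared with one payoff, but only by a logarithmic factor.

\subsection{Small residuals}

Put
\begin{equation}\label{phi}
\phi_j(\theta,x)=\sum_k x_k\,\frac{1-e^{-\theta a_{jk}}}{\theta},\qquad \phi_j(0,x)=\pi_j(x).
\end{equation}
If $\pi_j(x)>\pi_i(x)$, let $\theta_{ij}(x)$ be the positive root of $\phi_j(\theta,x)=\pi_i(x)$. Otherwise let $\theta_{ij}(x)=0$. The function $\phi_j$ is smooth, decreasing in $\theta$ and less than $1/\theta$, so the root is unique and $\theta_{ij}\le1/\ua$. On $[0,2/\ua]$ the derivative $\partial_\theta\phi_j$ lies between two negative constants. Hence $\theta_{ij}$ is Lipschitz in $x$ and in the payoffs, and
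\begin{equation}\label{two}
c\,(\pi_j-\pi_i)_+\le\theta_{ij}\le C\,(\pi_j-\pi_i)_+
\end{equation}
with $c,C>0$ depending only on $\ua,\oa$.

\begin{theorem}\label{thm:limit}
Fix a game and weights, and let the population be naive. Let $x(\tau)$ solve
\begin{equation}\label{ode}
\frac{dx_j}{d\tau}=w_j\sum_i x_i\,\theta_{ij}(x)-x_j\sum_i w_i\,\theta_{ji}(x)
\end{equation}
with $x(0)=w/|w|$. If $\mu\to0$ and $r\log(1/\mu)\to0$, then for every $T<\infty$
\[
\max_{t\le T/(\mu r)}|m(t)-x(\mu rt)|\to0 .
\]
Moreover, for each $\tau>0$ the law of an agent's strategy $S/|S|$ in round $\lfloor\tau/(\mu r)\rfloor$ converges to the law that puts mass $x_i(\tau)$ on the pure action $i$.
\end{theorem}

The agents are specialists, who switch from $i$ to $j$ at rate $w_j\theta_{ij}$. This rate is the product of the rate $w_j/\pi_i$ of trials of $j$ and the probability $\pi_i\theta_{ij}$ that a trial succeeds. The latter is the survival probability of a branching process, and it depends on the whole distribution of the payoff to $j$.

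\subsection{Survival of dominated actions}

\begin{theorem}\label{thm:trap}
For every $\alpha\in(0,1)$ there are a game with payoffs in $[1,4]$ and a number $\lambda_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] Two rounds of elimination of strictly dominated actions leave a single action. It is a strict Nash equilibrium and a global ESS.
\item[(ii)] Suppose that all residuals equal $r$, that $\mu\le\lambda_0$, and that $r\log(1/\mu)\le\lambda_0$. Then in every round $t\ge0$ a naive population plays strictly dominated actions with total frequency at least $1-\alpha$.
\end{enumerate}
If unequal weights are allowed, a single game with nine actions serves for all $\alpha$.
\end{theorem}

The game is given in Table \ref{tab}. The population cycles through four dominated actions. Each of the other five actions does badly during some part of the cycle, and there it loses the few agents who have found it.

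\subsection{Relation to the replicator equation}

In the variables $s=\mu S$ and on the time scale $\mu t$, the mean velocity of an agent is
\begin{equation}\label{vel}
u_i(s,m)=\frac{s_i}{|s|}\,\pi_i(m)+\mu rw_i-s_i .
\end{equation}
This is the velocity in the transport equation of Perepelitsa (2019). When $\mu r\to0$ it has the same limit on both sides of the threshold, and in that limit $s/|s|$ follows the replicator equation with speed $1/|s|$. The transport equation therefore cannot detect \eqref{cond}. A switch begins with a stimulus of the size of one payoff, which the variables $s$ do not resolve.

The difference is also hard to see in $2\times2$ games. Along \eqref{ode},
\[
\dot x\cdot\pi=\sum_{i,j}x_iw_j\theta_{ij}(\pi_j-\pi_i)\ge0,
\]
with equality exactly at the symmetric Nash equilibria. For $n=2$, equation \eqref{ode} thus moves every interior state in the same direction as the replicator equation.

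Our results concern the infinite population. They describe $N$ agents over any prescribed number of rounds when $N$ is large, but not the limit $t\to\infty$ for fixed $N$. The ESS in Theorem \ref{thm:trap} is pure, and we do not know whether a completely mixed ESS can be missed below the threshold.

\section{Appendix: proofs}

Write $L=\log(1/\mu)$ and $Z=S-rw\ge0$. Then $Z_i(t+1)=(1-\mu)Z_i(t)+P_t\mathbf 1\{I_t=i\}$, so that
\begin{equation}\label{total}
\mu|Z(t)|=(1-\mu)^t\mu|Z(0)|+\mu\sum_{v<t}(1-\mu)^{t-1-v}P_v .
\end{equation}
Call an agent \emph{mature} if $\ua/2\le\mu|Z|\le2\oa$. A mature agent stays mature, and all agents are mature after finitely many rounds.

Positive constants $c,C$ depend only on the game and the weights, and may change from line to line. We put $\sigma=\mu|S|$, so $c\le\sigma\le C$ for mature agents. The lemmas about one agent hold for an arbitrary deterministic sequence $m(t)\in X$, and we abbreviate $\pi_i(m(t))$ to $\pi_i(t)$. Terms $o(1)$ refer to the sequence $(\mu,r)$. They may depend on fixed tolerances such as $\eps$ or $\eta$, but are uniform in the initial state, in the sequence $m(t)$ and in the point $x\in X$.

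\subsection{Residuals above the threshold}

Assume (a), and let $\ell=-\log(\mu(1+r))\le L$. Then $\min(r,1)\,\ell\to\infty$. We can therefore choose integers $b$ such that $T=\mu b$ satisfies
\begin{equation}\label{window}
T\to\infty,\qquad rT\to\infty,\qquad T/\ell\to0 .
\end{equation}
A window of $b$ rounds is long enough to contain many trials of each action, and short enough for \eqref{vel} to remain accurate. For a mature agent put
\[
y_i=\log\frac{1+S_i}{1+rw_i}\in[0,\ell+C],\qquad
g_i(t)=\frac{\pi_i(t)}{\sigma(t)}-1,\qquad
\Gamma_i=\mu\sum_{t<b}g_i(t).
\]

\begin{lemma}\label{lem:window}
Start an agent in any mature state, and let $D_i=y_i(b)-y_i(0)$. Then $\E D_i^2\le CT^2$ and
\begin{equation}\label{lower}
\E D_i\ge\E\Gamma_i-o(T).
\end{equation}
If $y_i(0)\ge3T$, then also $\E D_i\le\E\Gamma_i+o(T)$.
\end{lemma}

\begin{proof}
From \eqref{rps} we have $y_i(t+1)\ge y_i(t)-2\mu$ and
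\[
\E\big[e^{y_i(t+1)-y_i(t)}\mid\F_t\big]=1+\mu\,\frac{S_ig_i+rw_i}{1+S_i}\le1+\mu g_i+C\mu e^{-y_i(t)} .
\]
Hence $D_i\ge-2T$ and $\E e^{D_i}\le e^{CT}$, which gives the bound on $\E D_i^2$. If $y_i(0)\ge3T$, then $y_i\ge T$ throughout the window, and Jensen's inequality gives the last claim.

We turn to \eqref{lower}. The vector $s=\mu S$ satisfies
\[
s(t+1)=s(t)+\mu u(s(t),m(t))+\mu\xi_t,
\]
where $\xi_t$ are bounded martingale differences. Let $\hat s$ solve the same recursion without $\xi_t$, from the same point, and let $\hat g(t)=\pi_i(t)/|\hat s(t)|-1$. Both solutions stay in a set $\{s\ge0:\ c\le|s|\le C\}$, on which $u$ is Lipschitz. By the inequalities of Doob and Gronwall,
\[
\E\max_{t\le b}|s(t)-\hat s(t)|\le Ce^{CT}\sqrt{\mu T}=o(1),
\]
because $T=o(L)$. Fix a small $\eps>0$. The event $\Omega$ that $|g_i(t)-\hat g(t)|\le\eps$ for all $t<b$ has probability $1-o(1)$.

For $0<\theta\le\eps$ we have $1-e^{-\theta a_{ik}}\ge\theta a_{ik}(1-\oa\eps)$. Let $h_t=\hat g(t)-C_0\eps$ with a suitable constant $C_0$. For small $\mu$, whenever $|g_i(t)-\hat g(t)|\le\eps$,
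\begin{align}
\E\big[e^{-\theta S_i(t+1)}\mid\F_t\big]
&=e^{-\theta(1-\mu)S_i-\theta\mu rw_i}\Big(1-\frac{\mu S_i}{\sigma}\sum_km_k(1-e^{-\theta a_{ik}})\Big)\notag\\
&\le\exp\big(-\theta e^{\mu h_t}S_i-\theta\mu rw_i\big).\label{laplace}
\end{align}
Put $H=\mu\sum_{t<b}h_t$ and $\theta_b=e^{2\eps T-H}/(1+S_i(0))$. These numbers are deterministic. We claim that
\begin{equation}\label{claim}
\theta_b\,(1+S_i(b))\ge\eps\quad\text{with probability }1-o(1).
\end{equation}
This is trivial if $\theta_b\ge\eps$. Otherwise define $\theta_t=\min(\eps,\theta_{t+1}e^{\mu h_t})$ backwards in time. Iterating \eqref{laplace} gives
\begin{equation}\label{iter}
\E\big[e^{-\theta_bS_i(b)};\Omega\big]\le\exp\Big(-\theta_0S_i(0)-\mu rw_i\sum_{t=1}^b\theta_t\Big).
\end{equation}
Let $k$ be the number of indices with $\theta_t=\eps$. At each of them the truncation loses a factor of at most $e^{C\mu}$, so
\[
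\theta_0(1+S_i(0))\ge e^{2\eps T-C\mu k}.
\]
If $C\mu k\le\eps T$, then $\theta_0S_i(0)\ge e^{\eps T}-\eps$. If $C\mu k>\eps T$, then $\mu rw_i\sum_t\theta_t\ge c\eps^2rT$. In both cases the right side of \eqref{iter} is $o(1)$ by \eqref{window}, and \eqref{claim} follows.

By \eqref{claim}, with probability $1-o(1)$ we have
\[
D_i\ge H-2\eps T+\log\eps\ge\Gamma_i-C\eps T.
\]
Since $D_i-\Gamma_i\ge-CT$ always, and $\eps$ is arbitrary, \eqref{lower} follows.
\end{proof}

\begin{proof}[Proof that (a) implies (b)]
We use induction on the order of elimination. Let $R$ be the set of actions removed before $j$ and let $m_R$ be their total frequency, so that $\av{m_R}\to0$. Some $p\in X$ earns strictly more than $j$ against every action outside $R$. Hence, for a small fixed $\gamma>0$,
\[
(1+\gamma)g_j-p\cdot g\le-c+Cm_R .
\]
Let $Y=(1+\gamma)y_j-p\cdot y-\gamma\ell/2$, so that $|Y|\le C\ell$. If $Y>0$, then $y_j\ge c\ell\ge3T$. Lemma \ref{lem:window} and the inequality $(Y+d)_+^2\le Y_+^2+2Y_+d+d^2$ give, once all agents are mature,
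\[
\E Y_+^2(t+b)-\E Y_+^2(t)\le-cT\,\E Y_+(t)+C\ell\mu\sum_{v=t}^{t+b-1}m_R(v)+CT^2 .
\]
Averaging over $t$, we obtain $\av{\E Y_+}/\ell\le C\av{m_R}+CT/\ell\to0$.

Fix $\eps>0$. If $S_j/|S|\ge\eps$, then $y_j\ge\ell+\log\eps-C$, and so $Y\ge\gamma\ell/4$ once $\ell$ is large. Thus $m_j\le\eps+4\E Y_+/(\gamma\ell)$, and $\av{m_j}\le\eps+o(1)$.
\end{proof}

\begin{proof}[Proof that (a) implies (c)]
Sum \eqref{lower} over consecutive windows. Since $y_i$ is bounded in time, $\av{\E g_i}\le o(1)$ for each $i$. Let $\bar\sigma=\E\sigma$. Payoffs are positive and $\E[1/\sigma]\ge1/\bar\sigma$, so
\[
\av{x^*\cdot\pi(m)/\bar\sigma-1}\le o(1).
\]
Next, $\bar\sigma(t+1)=(1-\mu)\bar\sigma(t)+\mu\,(m\cdot\pi(m)+\mu r|w|)$. It follows that
\[
\log\bar\sigma(t+1)-\log\bar\sigma(t)\le\mu\big(m\cdot\pi(m)/\bar\sigma-1+C\mu r\big).
\]
As $\log\bar\sigma$ is bounded, $\av{1-m\cdot\pi(m)/\bar\sigma}\le C\mu r$. Adding the two bounds gives
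\[
\av{(x^*-m)\cdot\pi(m)/\bar\sigma}\le o(1).
\]
The continuous function $(x^*-x)\cdot\pi(x)$ is positive except at $x^*$, and $\bar\sigma\le C$. Hence $\av{|m-x^*|}\to0$.
\end{proof}

\subsection{Learning without residuals}

The \emph{free process} is the process of a mature agent with $r=0$. It chooses $i$ with probability $Z_i/|Z|=\mu Z_i/\sigma$. Call the action $i$ \emph{absent} if $Z_i\le\mu$. A mature agent is a \emph{specialist in $i$} if all other actions are absent. Until an absent action is played, its probability after $t$ further rounds is at most $C\mu^2(1-\mu)^t$. Therefore, in the free process,
\begin{equation}\label{absent}
\Prob(\text{an absent action stays absent forever})\ge1-C\mu .
\end{equation}
We also need, for each fixed $K\ge1$ and small $\mu$,
\begin{equation}\label{strip}
\E\,\#\{t:\ \mu<Z_i(t)\le K\}\le C_KL/\mu .
\end{equation}
To prove this, note that from any state with $Z_i\le K$ the action $i$ is never played again with probability at least $\prod_t(1-CK\mu(1-\mu)^t)\ge e^{-2CK}$. In that case it is permanently absent after $d=\lceil\mu^{-1}\log(K/\mu)\rceil$ rounds. Cover the set in \eqref{strip} by successive intervals of $d$ rounds, each starting at the first point not yet covered. By the strong Markov property, the expected number of intervals is at most $e^{2CK}$.

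\begin{lemma}\label{lem:excl}
Fix $\eta>0$ and let $\mu b/L\to\infty$. If $\pi_j(t)\ge\pi_i(t)+\eta$ for all $t<b$, then with probability $1-o(1)$ at least one of $i,j$ is absent in round $b$ of the free process.
\end{lemma}

\begin{proof}
Using $|\log(1+\xi)-\xi|\le\xi^2$ for $\xi\ge-1/2$, we find for every action $k$
\[
\E\Big[\log\frac{1+Z_k(t+1)}{1+Z_k(t)}\,\Big|\,\F_t\Big]
=\mu\Big(\frac{\pi_k(t)}{\sigma(t)}-1+O\Big(\mu+\frac1{1+Z_k(t)}\Big)\Big).
\]
Let $V=\log(1+Z_j)-\log(1+Z_i)$, so that $|V|\le CL$. Its drift is always at least $-C\mu$. It is at least $c\eta\mu$ when $Z_i,Z_j>K$, for a suitable $K=K(\eta)$. Let $t_*$ be the first round in which $i$ or $j$ is absent. By optional stopping and \eqref{strip}, $c\eta\mu\,\E(t_*\wedge b)\le C_KL$. Thus $t_*<b$ with probability $1-o(1)$, and \eqref{absent} completes the proof.
\end{proof}

\begin{lemma}\label{lem:trial}
Fix $\eta>0$ and let $\mu b/L\to\infty$. Suppose that $|m(t)-x|\le\eta$ for $t<b$. Let $i\ne j$ and $\theta=\theta_{ij}(x)$. Start the free process with $|\sigma-\pi_i(x)|\le\eta$, with $Z_j=z\le\oa+1$, and with all actions other than $i,j$ absent. Then in round $b$
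\begin{align*}
\Prob(\text{specialist in }i)&\ge e^{-\theta z}-C\eta-o(1),\\
\Prob(\text{specialist in }j)&\ge1-e^{-\theta z}-C\eta-o(1).
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $\eta$ is small and, by \eqref{absent}, that $b\le L^2/\mu$. The actions other than $i,j$ stay absent with probability $1-o(1)$. Let $t_*$ be the first round in which
\[
Z_j\le\mu,\quad\text{or}\quad Z_j\ge\mu^{-1/2},\quad\text{or}\quad|\sigma-\pi_i(x)|>(\oa+3)\eta,\quad\text{or}\quad t=b.
\]
The third condition holds at $t_*$ with probability $o(1)$. Indeed, as long as $v<t_*$ and the other actions are absent, $\E[P_v\mid\F_v]$ is within $\oa\eta+O(\sqrt\mu)$ of $\pi_i(x)$. By Azuma's inequality, for each $t$,
\begin{equation}\label{azuma}
\Prob\Big(\Big|\mu\sum_{v<t}(1-\mu)^{t-1-v}\big(P_v-\E[P_v\mid\F_v]\big)\Big|>\eta\Big)\le2e^{-c\eta^2/\mu}.
\end{equation}
The assertion follows from \eqref{total} and a union bound over $t\le b$.

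For $\vartheta>0$ and $q=\vartheta\mu Z_j(t)$ we have the identity
\begin{equation}\label{mart}
\E\big[e^{-\vartheta Z_j(t+1)}\mid\F_t\big]=e^{-\vartheta Z_j(t)}\,e^{q}\Big(1-q\,\frac{\phi_j(\vartheta,m(t))}{\sigma(t)}\Big).
\end{equation}
We use it with $\vartheta_\pm=\theta\pm C_1\eta$, where $C_1$ is a large constant.

\emph{First bound.} Since $\phi_j(\theta,x)\le\pi_i(x)$, before $t_*$ we have $\phi_j(\vartheta_+,m(t))/\sigma(t)\le1-c\eta$. Also $q=O(\sqrt\mu)$, so $e^q(1-q+c\eta q)\ge1+c\eta q-q^2\ge1$. Thus $e^{-\vartheta_+Z_j(t\wedge t_*)}$ is a submartingale. Choose $K$ with $e^{-C_1\eta K}\le\eta$. By \eqref{strip} there is a deterministic $t_0<b$ with $\Prob(\mu<Z_j(t_0)\le K)=o(1)$. Hence
\[
e^{-\vartheta_+z}\le\E e^{-\vartheta_+Z_j(t_0\wedge t_*)}\le\Prob(Z_j(t_*)\le\mu)+\eta+o(1).
\]
Together with \eqref{absent}, this gives the first bound.

\emph{Second bound.} It is trivial if $\theta\le C_1\eta$. Otherwise $\phi_j(\theta,x)=\pi_i(x)$, and $\phi_j(\vartheta_-,m(t))\ge\sigma(t)$ before $t_*$. By \eqref{mart}, $e^{-\vartheta_-Z_j(t\wedge t_*)}$ is a supermartingale, so
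\[
\Prob(Z_j(t_*)\le\mu)\le e^{-\vartheta_-z}+o(1).
\]
Moreover, \eqref{two} gives $\pi_j(t)\ge\pi_i(t)+\eta$ for all $t<b$. The ratio $U=Z_i/Z_j$ satisfies
\[
\E[U(t+1)\mid\F_t]\le U(t)\Big(1+\frac{\pi_i(t)-\pi_j(t)+C/Z_j(t)}{(1-\mu)|Z(t)|}\Big),
\]
so it is a supermartingale while $Z_j\ge C/\eta$ and $t\le b$. If $Z_j(t_*)\ge\mu^{-1/2}$, then $U(t_*)\le C\mu^{-1/2}$. A later fall of $Z_j$ below $C/\eta$, with the other actions absent, would raise $U$ to at least $c\eta/\mu$. By the maximal inequality, this happens by round $b$ with probability $o(1)$.

We conclude that $j$ is absent in round $b$ with probability at most $e^{-\vartheta_-z}+o(1)$. By Lemma \ref{lem:excl}, $i$ is absent with probability at least $1-e^{-\vartheta_-z}-o(1)$.
\end{proof}

\subsection{The limit equation}

Now let $\mu\to0$ and $rL\to0$. Divide time into blocks of $b=\lceil\sqrt{rL+\mu}/(\mu r)\rceil$ rounds, and put $\Delta=\mu rb$. Then
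\[
\Delta\to0,\qquad\mu/\Delta\to0,\qquad\mu b/L\to\infty .
\]
We represent a mature agent as follows. Let $\Lambda=2|w|/\ua$. In each round an \emph{alarm} rings with probability $\Lambda\mu r$, independently of everything else. At an alarm the agent \emph{tries} action $j$ with probability $w_j/(\Lambda\mu|S|)$, for each $j$; these probabilities sum to at most one. In all other cases it chooses $j$ with probability $Z_j/|Z|$. The total probability of $j$ is $S_j/|S|$, as required. Conditionally on the alarm times, $Z$ is a free process between alarms.

Define the stochastic matrix $Q(x)$ by $Q_{ij}=\Delta w_j\theta_{ij}(x)$ for $j\ne i$.

\begin{lemma}\label{lem:block}
Fix $\eta>0$ and suppose that $|m(t)-x|\le\eta$ throughout a block. For all $i$ and $j$, a specialist in $i$ at the start of the block is a specialist in $j$ at its end with probability at least $Q_{ij}(x)-\Delta(C\eta+o(1))$.
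\end{lemma}

\begin{proof}
There is no alarm with probability $1-\Lambda\Delta+O(\Delta^2)$. In that case the agent remains a specialist in $i$ with probability $1-o(\Delta)$, by \eqref{absent}.

There is exactly one alarm with probability $\Lambda\Delta+O(\Delta^2)$. Condition on this event. The alarm time is uniform, so with probability $1-o(1)$ it is at least $\sqrt{bL/\mu}$ rounds from both ends of the block. This distance is much larger than $L/\mu$. By \eqref{total}, \eqref{absent} and \eqref{azuma}, with probability $1-o(1)$ the agent is still a specialist in $i$ at the alarm, and $\mu|Z|=\pi_i(x)+O(\eta)$.

The agent therefore tries $j\ne i$ with probability $w_j/(\Lambda\pi_i(x))+O(\eta)+o(1)$. After such a trial, $Z_j=a_{jk}+O(\mu)$ with probability $m_k(t)$. Apply Lemma \ref{lem:trial} with $C\eta$ in place of $\eta$, and use
\[
\sum_kx_k\big(1-e^{-\theta_{ij}a_{jk}}\big)=\theta_{ij}\,\pi_i(x).
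\]
If no action $j\ne i$ is tried, \eqref{absent} applies instead. Up to errors $C\eta+o(1)$, the agent ends as a specialist in $j\neq i$ with probability at least $w_j\theta_{ij}/\Lambda$, and in $i$ with probability at least $1-\sum_jw_j\theta_{ij}/\Lambda$. Adding the contributions of no alarm and one alarm proves the lemma.
\end{proof}

We return to the population \eqref{law}. Let $\nu_i(t)$ be the proportion of specialists in $i$, and let
\[
d(t,x)=\sum_i(x_i-\nu_i(t))_+ .
\]
A specialist plays its action with probability $1-o(1)$, so $m_i(t)\ge\nu_i(t)-o(1)$. Consequently, for $x\in X$,
\begin{equation}\label{md}
|m(t)-x|=2\sum_i(x_i-m_i(t))_+\le2d(t,x)+o(1).
\end{equation}

\begin{lemma}\label{lem:track}
For each $T$ there is $C_T$ such that, uniformly over rounds $t_0$ and solutions $x(\cdot)$ of \eqref{ode} in $X$,
\[
d\big(t_0+t,\,x(\mu rt)\big)\le C_T\,d(t_0,x(0))+o(1)\qquad\text{for }0\le\mu rt\le T .
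\]
\end{lemma}

\begin{proof}
Let $x^k=x(k\Delta)$ and $d_k=d(t_0+kb,x^k)$. A specialist remains a specialist in the same action throughout a block with probability $1-o(1)$. So within the $k$th block, $d(\cdot,x^k)\le d_k+o(1)$ and $|m-x^k|\le2d_k+o(1)$.

Fix $\gamma>0$. Apply Lemma \ref{lem:block} with $\eta$ equal to the least multiple of $\gamma$ exceeding $2d_k+\gamma$. Only finitely many values of $\eta$ occur, so the errors are uniform. Far enough along the sequence,
\begin{align*}
\nu_j(t_0+(k+1)b)&\ge\sum_i\nu_i(t_0+kb)\,Q_{ij}(x^k)-C\Delta(d_k+\gamma),\\
x_j^{k+1}&=\sum_ix_i^k\,Q_{ij}(x^k)+O(\Delta^2).
\end{align*}
Since $Q$ is stochastic, $d_{k+1}\le d_k+C\Delta(d_k+\gamma)$. Thus $d_k\le e^{Ck\Delta}(d_0+\gamma)$, and $\gamma$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
A naive agent chooses its first action with law $w/|w|$. By \eqref{total}, $|Z(t)|\ge c\min(t,1/\mu)$, and the agent is mature in round $b$. The probability that it uses a second action by that round is at most
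\[
\sum_{t=1}^b\frac{Cr}{\min(t,1/\mu)}\le C(rL+\Delta)=o(1).
\]
Hence $m(t)=w/|w|+o(1)$ for $t\le b$, and $d(b,w/|w|)=o(1)$. Both claims now follow from Lemma \ref{lem:track} with $t_0=b$, and from \eqref{md}.
\end{proof}

The constant $C_T$ grows with $T$, so Lemma \ref{lem:track} alone says nothing about the long run. However, whenever no two payoffs are tied, almost all agents become specialists again. This resets the error.

\begin{lemma}\label{lem:forever}
Let $\K\subset X$ be compact, with $\pi_1(x),\dots,\pi_n(x)$ pairwise distinct at each $x\in\K$. Let $\K'=\K\cup\{w/|w|\}$. Suppose that every solution of \eqref{ode} starting in $\K'$ lies in the interior of $\K$, relative to $X$, at some positive time. Let $\mathcal O$ be the union of the forward orbits of the points of $\K'$. Then for a naive population
\[
\sup_{t\ge0}\ \mathrm{dist}(m(t),\mathcal O)\to0 .
\]
\end{lemma}

\begin{proof}
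By compactness there are $T,\rho>0$ with the following property. For every solution starting in $\K'$ there is $\tau\le T-1$ such that the ball of radius $\rho$ about $x(\tau)$ in $X$ lies in $\K$. On this ball the payoffs keep a fixed order, and their gaps are bounded below by a positive number depending only on $\K$. Fix $\delta>0$ with $2C_T\delta<\rho$.

Suppose that in round $t_0$ all agents are mature and $d(t_0,x)\le\delta$ for some $x\in\K'$. This holds for $t_0=b$, by the preceding proof. Take the time $\tau$ belonging to $x$, and let $t_1=t_0+\lfloor\tau/(\mu r)\rfloor+b$. By Lemma \ref{lem:track} and \eqref{md}, $m(t)$ is within $2C_T\delta+o(1)$ of the solution from $x$ for $t_0\le t\le t_1$. In particular, $m(t)$ lies in the ball for $t_1-b\le t\le t_1$.

With probability $1-o(1)$ an agent has no alarm in these last $b$ rounds. Lemma \ref{lem:excl}, applied to every pair of actions, then gives $\sum_i\nu_i(t_1)=1-o(1)$. Since $m_i\ge\nu_i-o(1)$, we get $d(t_1,m(t_1))=o(1)\le\delta$. Also $m(t_1)\in\K$. So our supposition holds again in round $t_1$.

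All errors are uniform in $t_0$ and $x$. By induction, $\mathrm{dist}(m(t),\mathcal O)\le2C_T\delta+o(1)$ for all $t$. Finally, $\delta$ is arbitrary.
\end{proof}

\subsection{A cycle of dominated actions}

For a small $\eps>0$ define the $4\times4$ matrix $B$ by
\begin{equation}\label{beta}
\beta_k:=(Bx)_k=\eps^2x_{k-1}-\eps x_{k+1}-x_{k+2},
\end{equation}
with indices modulo 4. The game in Table \ref{tab} has four \emph{basic} actions $1,\dots,4$ and five \emph{extra} actions $1',\dots,4',G$. We give the basic actions the weights $2,2,1,1$, and each extra action a small weight $\kappa$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & $l$ & $l'$ & $G$\\
\midrule
$k$ & $2+B_{kl}$ & $2$ & $2$\\
$k'$ & $5/2+B_{kl}$ & $5/2$ & $5/2$\\
$G$ & $2+\eps^2/10$ & $4$ & $4$\\
\bottomrule
\end{tabular}
\caption{Payoffs to the row player, for $k,l\in\{1,2,3,4\}$.\label{tab}}
\end{table}

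Each $k$ is strictly dominated by $k'$. Once the basic actions are removed, $G$ strictly dominates the others. It is a strict Nash equilibrium. Furthermore,
\[
\pi_G(x)-x\cdot\pi(x)=\frac12\sum_{i,j}x_ix_j\,(a_{Gi}+a_{Gj}-a_{ij}-a_{ji}).
\]
Since $B_{kl}+B_{lk}\le0$, the table shows that the bracket is positive unless $i=j=G$. So $G$ is a global ESS.

Let $x_{\rm ex}$ be the total frequency of the extra actions, let $z=x_3+x_4$, and put
\[
\K_\zeta=\{x\in X:\ |x_1-\tfrac13|\le\tfrac1{100},\ z\le\eps^3,\ x_{\rm ex}\le\zeta\}.
\]
We first study \eqref{ode} with $\kappa=0$, when the face $x_{\rm ex}=0$ is invariant.

\begin{lemma}\label{lem:cycle}
Let $\kappa=0$ and let $\eps$ be small enough. A solution starting in $\K_0$ or at $w/|w|$ visits each of the four sets $\{x_k\ge1-4\eps\}$, and afterwards reaches a point with $x_1=1/3$ and $z<\eps^3$.
\end{lemma}

\begin{proof}
By \eqref{two}, the rate of switching from $i$ to $j$ lies between $c(\beta_j-\beta_i)_+$ and $C(\beta_j-\beta_i)_+$. In this proof the constants are independent of $\eps$. The three steps below use only these bounds, so they also hold after a cyclic shift of the indices.

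\emph{Step 1. There is $\eta>0$, independent of $\eps$, such that from $|x_1-1/2|\le\eta$, $z\le\eta$ the solution reaches $x_1\ge2/5$, $z<\eps^3$.}
While $|x_1-1/2|\le1/10$ and $z\le1/20$, we have $\beta_1,\beta_2\ge-1/10$ and $\beta_3,\beta_4\le-1/4$. Hence $\dot z\le-cz$ and
\[
|\dot x_1|\le C(z+|\beta_1-\beta_2|)\le C(z+\eps).
\]
It follows that $|x_1(\tau)-1/2|\le C\eta+C\eps\tau$. For small $\eta$ and $\eps$ the two conditions persist up to $\tau=\eps^{-1/2}$. At that time $z\le e^{-c/\sqrt\eps}<\eps^3$.

\emph{Step 2. From $x_1\ge3\eps$, $z\le\eps/10$ the solution reaches $x_1=3\eps$, and until then $z$ does not increase.}
In this region \eqref{beta} gives
\[
\min(\beta_1,\beta_2)\ge-\eps x_2-z,\qquad\beta_3\le\eps^2-x_1,\qquad\beta_4\le z-\eps x_1-x_2 .
\]
So both $\beta_1$ and $\beta_2$ exceed both $\beta_3$ and $\beta_4$ by at least $\eps/2$, and $\dot z\le-c\eps z$. If $x_1$ never reached $3\eps$, then $z\to0$. Since $\beta_2-\beta_1\ge\eps^2-Cz$, we would eventually have $\dot x_1\le-c\eps^2x_1+Cz\le-c\eps^3$, which is impossible.

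\emph{Step 3. From $x_1=3\eps$, $z\le\eps^3$ the solution reaches $x_4+x_1\le\eps/10$, $x_2\ge1-4\eps$.}
While $x_1\ge\eps/20$, $x_2\ge1-4\eps$ and $x_4\le\eps^3$, we have
\[
\beta_2\ge-5\eps^2,\qquad-6\eps\le\beta_1,\beta_3\le-\eps/40,\qquad\beta_4\le-1/2 .
\]
Action 4 is the worst, so $x_4$ does not increase. Action 2 is the best, and $\dot x_2\ge c\eps x_1\ge c\eps^2$. Therefore $x_1$ reaches $\eps/20$ in finite time, with the other two conditions still satisfied.

Now start with $x_1\ge3\eps$ and $z\le\eps^3$, as is the case in $\K_0$. Steps 2 and 3 lead to the hypothesis of Step 2 shifted by one, with $x_2\ge1-4\eps$. So $x_2$ passes through $1/2$ with $x_4+x_1\le\eps/10\le\eta$. The shifted Step 1 then gives $x_2\ge2/5$ and $x_4+x_1<\eps^3$. This is the starting condition shifted by one. After four repetitions we have $x_1\ge2/5$ and $z<\eps^3$, and Step 2 brings $x_1$ to $1/3$.

It remains to treat $w/|w|=(\frac13,\frac13,\frac16,\frac16)$. For $\eps=0$ the equation is symmetric under the permutation $(12)(34)$. Hence $x_1=x_2$ and $x_3=x_4$ at all times, and $\beta_1-\beta_3=1/2-z$. As $z(0)=1/3$, the solution converges to $(\frac12,\frac12,0,0)$. By continuous dependence, for small $\eps$ the solution meets the hypothesis of Step 1, and the previous paragraph applies.
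\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trap}]
Fix a small $\eps$. On $\K_0$,
\begin{gather*}
\beta_1=-\eps x_2+O(\eps^3),\qquad\beta_2=\eps^2x_1+O(\eps^3),\\
\beta_3=-x_1+O(\eps),\qquad\beta_4=-x_2+O(\eps).
\end{gather*}
Thus on $\K_0$, and on $\K_\zeta$ for small $\zeta$,
\[
\pi_4<\pi_3<\pi_{4'}<\pi_1<\pi_G<\pi_2<\pi_{3'}<\pi_{1'}<\pi_{2'} .
\]
During the circuit of Lemma \ref{lem:cycle} from a point of $\K_0$, every extra action is at some time strictly worse than a basic one. Indeed, $G$ is worse than 2 at the start, and $k'$ is worse than $k+2$ when $x_{k+2}\ge1-4\eps$.

By compactness of $\K_0$ and continuous dependence, there are $T_0,T,c_0>0$ such that the following holds for all small $\zeta$ and $\kappa$. Each solution from $\K_\zeta$ has a time $\tau_1\in[T_0,T]$ at which $|x_1-1/3|<1/100$ and $z<\eps^3$, and
\[
\int_0^{\tau_1}\sum_{k=1}^4w_k\,\theta_{ek}(x(\tau))\,d\tau\ge c_0\qquad\text{for each extra action }e .
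\]
The inflow to each extra action is at most $\kappa$, because $\theta_{ij}\le1$. Therefore
\[
x_{\rm ex}(\tau_1)\le e^{-c_0}\zeta+5\kappa T,\qquad x_{\rm ex}\le\zeta+5\kappa T\ \text{ on }[0,\tau_1].
\]
Fix a small $\zeta\le\alpha/4$. Then take $\kappa=1/M$, with the integer $M$ so large that $5\kappa T<(1-e^{-c_0})\zeta$. Every solution from $\K_\zeta$ now returns to the interior of $\K_\zeta$, with $x_{\rm ex}\le2\zeta$ on the way. For large $M$, Lemma \ref{lem:cycle} and continuous dependence show that the solution from $w/|w|$ also enters the interior of $\K_\zeta$, with $x_{\rm ex}<\zeta$ on the way.

Lemma \ref{lem:forever} applies with $\K=\K_\zeta$, and $x_{\rm ex}\le\alpha/2$ on $\mathcal O$. So along every sequence with $\mu\to0$ and $rL\to0$,
\[
\limsup\ \sup_{t\ge0}m_{\rm ex}(t)\le\alpha/2 .
\]
Consequently there is $\lambda_0>0$ such that $\sup_tm_{\rm ex}(t)\le\alpha$ whenever $\mu\le\lambda_0$ and $rL\le\lambda_0$. This proves the version with nine actions.

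To obtain equal residuals, replace each basic action $k$ by $Mw_k$ identical copies, and give all $6M+5$ actions the residual $r$. Property (i) is unaffected. The stimuli summed over copies follow \eqref{rps} and \eqref{law} in the nine-action game, with residuals $Mrw$. So (ii) holds with $\lambda_0/M$ in place of $\lambda_0$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Suppose that (a) fails. Then $rL\le\lambda$ along a subsequence, for some $\lambda>0$. Take the game of Theorem \ref{thm:trap} and multiply its payoffs by $\lambda/\lambda_0$. Multiplying payoffs, residuals and stimuli by a common factor does not change $m(t)$. Hence a naive population with equal residuals $r$ in the new game behaves as one with residuals $r\lambda_0/\lambda$ in the original game. Far enough along the subsequence, it plays strictly dominated actions with frequency at least $1-\alpha$ in every round, and the global ESS with frequency at most $\alpha$. So both (b) and (c) fail.
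\end{proof}

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beggs, A.W. (2005). On the convergence of reinforcement learning. \emph{J. Econ. Theory} 122, 1--36.
\item Berger, U., Hofbauer, J. (2006). Irrational behavior in the Brown--von Neumann--Nash dynamics. \emph{Games Econ. Behav.} 56, 1--6.
\item B\"orgers, T., Sarin, R. (1997). Learning through reinforcement and replicator dynamics. \emph{J. Econ. Theory} 77, 1--14.
\item Champagnat, N. (2006). A microscopic interpretation for adaptive dynamics trait substitution sequence models. \emph{Stochastic Process. Appl.} 116, 1127--1160.
\item Chasparis, G.C. (2017). Stochastic stability of perturbed learning automata in positive-utility games. arXiv:1709.05859.
\item Gerrish, P.J., Lenski, R.E. (1998). The fate of competing beneficial mutations in an asexual population. \emph{Genetica} 102/103, 127--144.
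\item Harley, C.B. (1981). Learning the evolutionarily stable strategy. \emph{J. Theor. Biol.} 89, 611--633.
\item Hermann, F., Gonz\'alez Casanova, A., Soares dos Santos, R., T\'obi\'as, A., Wakolbinger, A. (2024). From clonal interference to Poissonian interacting trajectories. arXiv:2407.00793.
\item Hofbauer, J., Sandholm, W.H. (2011). Survival of dominated strategies under evolutionary dynamics. \emph{Theor. Econ.} 6, 341--377.
\item Hopkins, E. (1999). Learning, matching, and aggregation. \emph{Games Econ. Behav.} 26, 79--110.
\item Maynard Smith, J. (1982). \emph{Evolution and the Theory of Games}. Cambridge University Press.
\item Maynard Smith, J., Price, G.R. (1973). The logic of animal conflict. \emph{Nature} 246, 15--18.
\item Mertikopoulos, P., Sandholm, W.H. (2016). Learning in games via reinforcement and regularization. \emph{Math. Oper. Res.} 41, 1297--1324.
\item Mertikopoulos, P., Viossat, Y. (2022). Survival of dominated strategies under imitation dynamics. arXiv:2209.08416.
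\item Perepelitsa, M. (2019). Adaptive learning in large populations. arXiv:1901.02908.
\item Roth, A.E., Erev, I. (1995). Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. \emph{Games Econ. Behav.} 8, 164--212.
\item Selten, R., Hammerstein, P. (1984). Gaps in Harley's argument on evolutionarily stable learning rules and in the logic of ``tit for tat''. \emph{Behav. Brain Sci.} 7, 115--116.
\item Smith, M.J. (1984). The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov. \emph{Transp. Sci.} 18, 245--252.
\item Taylor, P.D., Jonker, L.B. (1978). Evolutionary stable strategies and game dynamics. \emph{Math. Biosci.} 40, 145--156.
\end{list}}

\end{document}
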